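# The Price of Overspending in Contextual Bandits with Knapsacks when Adversarial Contexts Are Forecast

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual bandits with knapsacks under adversarial contexts and realizability, in the continuing setting, where the learner may exceed its budget $B$. Sarkar and Sinha (2026) obtain square-root regret in this setting while spending about $B\log T$. We determine how much of this overspending can be avoided when the contexts are forecast in advance. For general function classes, none of it can: a factor $\Omega(\log T)$ is necessary even if the context sequence and the costs are known and there are only $\log T$ candidate reward functions. For $d$-dimensional linear classes, with context frequencies known within a factor $\Gamma$, the optimal overspending factor at regret $R$ is
$$\Theta\Big(\min\Big\{\frac TB,\ \log\frac TR,\ \sqrt{\Gamma d\log T},\ \frac{\Gamma d\log T}{\log(R/\sqrt T)}\Big\}\Big).$$
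This holds for all regret targets from $\tilde O(\sqrt T)$ to $T/2$ and all budgets polynomially larger than $\sqrt T$. In particular, with an exact forecast and $d\le\log T$, square-root regret costs a factor $\Theta(\sqrt{d\log T})$.

## 1 Introduction

In contextual bandits with knapsacks ($\mathsf{CBwK}$), a learner repeatedly sees a context, chooses an action, earns a reward and consumes part of a budget. It competes with the best policy that respects the budget over the whole horizon. With i.i.d. contexts, early rounds reveal what the budget is worth. With adversarial contexts they do not, and the learner must decide whether to spend before it knows whether better opportunities will follow.

Sarkar and Sinha (2026) handle this difficulty by letting the learner overspend. They combine inverse gap weighting with a price that grows exponentially in the amount consumed. Part (d) of their main theorem gives regret $O(\sqrt{KTU_T})$ and consumption $O(B\log T)+\tilde O(\sqrt{KTU_T})$, where $K$ is the number of actions and $U_T$ is the error of a regression oracle. For budgets well above $\sqrt T$, the factor $\log T$ is the main loss in this guarantee.

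The known lower bounds behind such factors hide the future from the learner. They present increasingly attractive opportunities and stop at an unannounced time (Immorlica et al., 2022; Sarkar et al., 2025). In many applications, however, traffic is far from stationary but quite predictable. An advertiser may know which audiences arrive at which hours without knowing how they will respond to a new campaign. Realizability makes it possible to separate these two kinds of ignorance, since the contexts carry all the non-stationarity and the unknown model is fixed.

In this paper, we ask how far the factor $\log T$ can be reduced when the learner has a forecast of the context frequencies, while their order remains adversarial. Our contributions are as follows.

- **A lower bound.** The logarithm survives even a perfect forecast, for a class with $U_T=O(\log\log T)$. For linear classes we prove the lower bound displayed in the abstract. At square-root regret, it is unbounded already in dimension two.
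- **A matching algorithm.** We give a regression-based algorithm whose overspending is governed by the square root of an eluder coefficient. It matches the lower bound for linear classes and does not need to know the accuracy of the forecast. For example, regret $T^{0.51}$ is attainable with only constant-factor overspending when $K$, $d$ and $\Gamma$ are constant.
- **An explanation of the square root.** After $k$ doublings of the price, the reward at stake is about $2^kR$, while the noise level is still $\sqrt T$. Unexpected demand at this stage therefore reveals order $k$ bits about the model. A linear model has only order $d\log T$ bits to reveal, so there can be only order $\sqrt{d\log T}$ such surprises.

Theorem 6 states the results precisely. Appendix A compares them with earlier work.

## 2 Problem Formulation

There are $T\ge4$ rounds, $K\ge2$ actions and a finite context set $\mathcal X$, whose size does not enter our regret or consumption bounds. In round $t$, an adaptive adversary picks a hidden distribution $P_t$ on $\mathcal X$. The learner sees $x_t\sim P_t$, picks $a_t\in[K]$, and observes a reward $r_t\in[-1,1]$ and a cost $c_t\in[0,1]$. Point masses $P_t$ give the usual adversarial contexts. Write $z_t=(x_t,a_t)$.

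**Assumption 1 (Realizability).** The learner knows classes $\mathcal F$ and $\mathcal G$ of functions on $\mathcal X\times[K]$, with values in $[-1,1]$ and $[0,1]$ respectively. For some $f^\star\in\mathcal F$ and $g^\star\in\mathcal G$, the conditional means of $r_t$ and $c_t$, given the past and $z_t$, are $f^\star(z_t)$ and $g^\star(z_t)$.

A class is *$d$-dimensional linear* if all its members have the form $\langle\theta,\phi(\cdot)\rangle$, where $\phi$ is a known map into the unit ball of $\mathbb R^d$ and $\|\theta\|_2\le1$.

### 2.1 Online Regression Oracle

From the first $t-1$ observations, the oracle determines predictors $\hat f_t$ and $\hat g_t$ with values in $[-1,1]$ and $[0,1]$.

**Assumption 2.** For a known $U\ge32\ln T$, with probability at least $1-1/T$,
$$\sum_{t=1}^T(\hat f_t-f^\star)^2(z_t)\le U\quad\text{and}\quad\sum_{t=1}^T(\hat g_t-g^\star)^2(z_t)\le U.\tag{1}$$

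Sarkar and Sinha state this assumption in expectation. Oracles with a square-loss regret bound also satisfy the high-probability form. For linear classes with $d\ge2$, one can take $U=16d\ln T$ (Lemma 11). We write $R_0=\sqrt{KTU}$.

### 2.2 Forecasts and the Offline Benchmark

Let $N=\sum_tP_t$. When every $P_t$ is a point mass, $N$ is the histogram of the contexts. A *forecast* is a function $\nu:\mathcal X\to[0,\infty)$ given to the learner before the first round.

**Definition 3 (Accuracy).** For $\Gamma\ge1$, an environment is *$\Gamma$-accurate* if $\nu\le N\le\Gamma\nu$ pointwise, almost surely. We use $\Gamma=\infty$ for the case of no forecast, in which $\nu=0$ and $N$ is unrestricted.

For a set of rounds $I$, policies $\mu=(\mu_t)$ and functions $u=(u_t)$, put
$$\langle\mu,u\rangle_I=\sum_{t\in I}\sum_{x,a}P_t(x)\,\mu_t(a\mid x)\,u_t(x,a).$$
We drop the subscript when $I=[T]$. The benchmark is the best long-term budget feasible stationary policy:
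$$\mathsf{OPT}=\max\{\langle\pi,f^\star\rangle:\ \pi:\mathcal X\to\Delta_K,\ \langle\pi,g^\star\rangle\le B\}.$$
We consider only environments in which this program is almost surely feasible, and write $\pi^\star$ for a maximizer.

### 2.3 Performance Metrics

As in Sarkar and Sinha (2026), we use
$$\mathsf{Regret}_T=\mathsf{OPT}-\sum_tr_t,\qquad\mathsf{CCV}_T=\sum_tc_t.$$
Thus $\mathsf{CCV}_T$ is the total consumption. We call $\mathbb E\,\mathsf{CCV}_T/B$ the *overspending factor*.

## 3 Preliminaries

We explore by inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020). For $\hat v\in\mathbb R^K$ and $\gamma>0$, the distribution $p=\mathsf{IGW}_\gamma(\hat v)$ is
$$p(a)=\frac1{\omega+\gamma(\max_b\hat v(b)-\hat v(a))},$$
where $\omega\in[1,K]$ normalizes $p$. The following standard inequality is proved in Appendix D.

**Lemma 4.** For every $v\in\mathbb R^K$ and $\mu\in\Delta_K$,
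$$\sum_a(\mu(a)-p(a))\,v(a)\le\frac K\gamma+\frac\gamma4\sum_ap(a)(v(a)-\hat v(a))^2.$$

We also use a version of the eluder dimension (Russo and Van Roy, 2013) in the form of Agarwal et al. (2023).

**Definition 5 (Eluder coefficient).** Given $f^\star$ and $z_1,\dots,z_T$, let
$$\sigma_s^{\mathcal F}(z)=\sup_{f\in\mathcal F}\frac{(f-f^\star)^2(z)}{4+\sum_{t\le s}(f-f^\star)^2(z_t)}.$$
The coefficient $E_{\mathcal F}$ is the supremum of $\sum_{t=1}^T\sigma^{\mathcal F}_{t-1}(z_t)$ over all $f^\star\in\mathcal F$ and all sequences. Define $\sigma_s^{\mathcal G}$ and $E_{\mathcal G}$ in the same way.

## 4 Certified Prices and a Regret Decomposition Inequality

Our algorithm charges a price $\lambda$ per unit of cost, and at least doubles it after spending a constant multiple of $B$. The new ingredient is a test for skipping prices. The algorithm jumps to a higher price when the forecast guarantees ample demand there under every plausible model.

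After $s$ rounds, let
$$\mathcal F_s=\Big\{f\in\mathcal F:\sum_{t\le s}(f-\hat f_t)^2(z_t)\le U\Big\},$$
and define $\mathcal G_s$ likewise. A pair of functions $(f,g)$, not necessarily from the classes, is *plausible at time $s$* if for every $z$,
$$\inf_{f'\in\mathcal F_s}f'(z)\le f(z)\le\sup_{f'\in\mathcal F_s}f'(z),\qquad\inf_{g'\in\mathcal G_s}g'(z)\le g(z)\le\sup_{g'\in\mathcal G_s}g'(z).$$
Its *demand* at context $x$ and price $\lambda$ is
$$\mathrm{dem}_{f,g}(x,\lambda)=\frac{\max_a(f-\lambda g)(x,a)-\max_a(f-2\lambda g)(x,a)}{\lambda}.$$
If $a$ maximizes $(f-2\lambda g)(x,\cdot)$, then using $a$ in the first maximum gives
$$\mathrm{dem}_{f,g}(x,\lambda)\ge g(x,a)\ge0.\tag{2}$$
A price $\lambda$ is *certified at time $s$* if $\sum_x\nu(x)\,\mathrm{dem}_{f,g}(x,\lambda)\ge3B$ for every pair that is plausible at time $s$.

> **Algorithm 1: Inverse gap weighting with certified prices**
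>
> **Input:** budget $B$, regret target $R$, forecast $\nu$, and an oracle with error bound $U$.
>
> Set $\lambda_0=R/(8B)$. For epochs $k=1,2,\dots$, until the horizon ends:
>
> 1. The candidates are the prices $2^i\lambda_{k-1}\le T/B$ with integer $i\ge1$. Let $\lambda_k$ be the largest candidate that is currently certified. If there is none, let $\lambda_k=2\lambda_{k-1}$.
> 2. Set $\gamma_k=4KT/(\lambda_kB)$.
> 3. In each round, draw $a_t\sim p_t(\cdot\mid x_t)$, where $p_t(\cdot\mid x)=\mathsf{IGW}_{\gamma_k}\big((\hat f_t-\lambda_k\hat g_t)(x,\cdot)\big)$, and update the oracle.
> 4. End the epoch once its observed costs total at least $13B$. Such an epoch is *complete*.

The test separates over contexts. Given the interval endpoints, the smallest plausible demand at a context is found by solving $K$ linear programs. For linear classes with convex parameter sets, the endpoints are values of convex programs.

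**Derivation.** Assume $80R_0\le B$ and $80R_0\le R\le T$. These conditions imply $U\le T$ and hence $U\le B$. Write $\|u\|_I^2=\langle p,u^2\rangle_I$. Define the width $w_s^{\mathcal F}(z)=\sup_{f\in\mathcal F_s}|f-f^\star|(z)$, taken to be zero if $\mathcal F_s$ is empty, and define $w_s^{\mathcal G}$ likewise.

Let $\mathcal E$ be the event that (1) holds, that
$$\|\hat f-f^\star\|^2\le3U,\qquad\|\hat g-g^\star\|^2\le3U,\tag{3}$$
and that for every interval $I=\{s+1,\dots,s'\}$ and each $w\in\{w_s^{\mathcal F},w_s^{\mathcal G}\}$,
$$\sum_{t\in I}c_t\le2\langle p,g^\star\rangle_I+U,\qquad\|w\|_I^2\le2\sum_{t\in I}w(z_t)^2+U.\tag{4}$$
Given (1), these inequalities follow from $2+3T(T+1)/2\le T^3$ applications of Lemma 10, each with failure probability $T^{-4}$. Hence $\mathbb P(\mathcal E)\ge1-2/T$. On $\mathcal E$, every complete epoch $I$ satisfies
$$\langle p,g^\star\rangle_I\ge6B.\tag{5}$$

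Consider any epoch $I$, with price $\lambda$. Apply Lemma 4 at each context, average over $P_t$, and sum over $I$. For all functions $f,g$ and every policy $\mu$, this gives
$$\langle\mu-p,f-\lambda g\rangle_I\le\lambda B\Big[\frac14+2KT\Big(\frac{\|f-\hat f\|_I^2}{(\lambda B)^2}+\frac{\|g-\hat g\|_I^2}{B^2}\Big)\Big].$$
By (3), $\|f-\hat f\|_I^2\le2\|f-f^\star\|_I^2+6U$, and similarly for $g$. Since $\lambda B\ge R/4$, the two terms $6U$ add at most $12R_0^2(16/R^2+1/B^2)\le1/4$ to the bracket. On $\mathcal E$ we therefore have the **regret decomposition inequality**
$$\langle\mu-p,f-\lambda g\rangle_I\le\lambda B\Big[\frac12+4KT\Big(\frac{\|f-f^\star\|_I^2}{(\lambda B)^2}+\frac{\|g-g^\star\|_I^2}{B^2}\Big)\Big].\tag{6}$$
It holds simultaneously for all $f$, $g$ and $\mu$. We apply it to the true model to bound the regret. We apply it to a model that prevented certification to bound the consumption.

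## 5 Performance Bounds

For $d\ge2$ and $\Gamma\in[1,\infty]$, define
$$\kappa=\min\Big\{\frac TB,\ \ln\frac TR,\ \sqrt{\Gamma d\ln T},\ \frac{\Gamma d\ln T}{\ln(R/\sqrt T)}\Big\}.$$

**Theorem 6 (Optimal overspending).**

**(a) Lower bound.** Let $0<B\le T$ and $\sqrt T<R\le T/2$. There are a forecast and $d$-dimensional linear classes, with $|\mathcal F|\le\ln T$ and $|\mathcal G|=1$, for which the following holds. Any policy with $\mathbb E\,\mathsf{Regret}_T\le R$ in all $\Gamma$-accurate environments has, in one of them,
$$\mathbb E\,\mathsf{CCV}_T\ge\kappa B/400.$$
For $\Gamma=1$, this remains true if the policy is given the whole context sequence in advance.

**(b) General classes.** Let $80R_0\le B$ and $80R_0\le R\le T$. Under Assumptions 1 and 2, in every $\Gamma$-accurate environment, Algorithm 1 has $\mathbb E\,\mathsf{Regret}_T\le R$ and
$$\mathbb E\,\mathsf{CCV}_T\le2+14B\min\{\log_2(8T/R),\ \Lambda\},$$
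where $\Lambda=\infty$ if $\Gamma=\infty$, and otherwise
$$\Lambda=7\Gamma\Big(2+\min\Big\{\sqrt{\frac{E_{\mathcal F}}\Gamma},\ \frac{E_{\mathcal F}}{\ln(R/R_0)}\Big\}+\frac{E_{\mathcal G}}{\ln(B/R_0)}\Big).$$

**(c) Linear classes.** Let both classes be $d$-dimensional linear. Put $R_1=160Kd\sqrt T\ln T$ and let $\epsilon\in(0,1)$. If $R_1\le R\le T/2$ and $T^\epsilon R_1\le B\le T$, then in every $\Gamma$-accurate environment Algorithm 1 has
$$\mathbb E\,\mathsf{Regret}_T\le R,\qquad\mathbb E\,\mathsf{CCV}_T=O(\kappa B/\epsilon),$$
with an absolute implied constant. If $g^\star$ is known, the bound $O(\kappa B)$ holds for all $R_1\le B\le T$.

Parts (a) and (c) give the rate in the abstract. Taking $\Gamma=1$ and $d=\lceil\ln T\rceil$ in part (a) gives the following.

**Corollary 7.** Let $B\le T/\ln T$ and $\sqrt T<R\le T/2$. Regret $R$ can require consumption $B\ln(T/R)/400$, even if the contexts and costs are known in advance and $|\mathcal F|\le\ln T$.

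We prove part (a) here. Parts (b) and (c) are proved in Appendices B and C.

**Proof of Theorem 6(a) [Lower bound].** Suppose first that $\kappa<100$. Use a single context, at which action 1 has reward $1$ and cost $B/T$, and all other actions have reward and cost zero. Regret at most $T/2$ forces expected consumption at least $B/2$, which suffices.

Now let $\kappa\ge100$. We build a ladder of increasingly valuable offers, each costing $B$ in total. At every level, the learner must allow for the possibility that the next few offers are scarce and all later ones are worthless. Forecast error permits the first possibility, and model uncertainty permits the second.

*Step 1: the ladder.* Set
$$m=\max\{1,\lfloor\min(\Gamma/4,\kappa/100)\rfloor\},\qquad J=\Big\lfloor\frac{\kappa}{100m}\Big\rfloor,\qquad L=mJ.$$
Then $\kappa/200\le L\le\kappa/100$, and either $m=1$ or $4m\le\Gamma$. Let $n$ be the largest multiple of $4m$ that is at most $T/(2L)$. Since $L\le(\ln T)/100$, we have $4m\le T/(2L)$, and hence $n\ge T/(4L)$.

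The contexts are $0,1,\dots,L$. We call $1,\dots,L$ *levels* and split them into $J$ consecutive *groups* of size $m$. Playing action 1 at a level is called *buying*. It has the known deterministic cost $B/n\le4LB/T\le1$. Every other context-action pair has zero features, zero mean reward and zero cost. All rewards take values in $\{-1,1\}$.

The *base sequence* lists each level $n$ times, in increasing order, and fills the remaining rounds with context $0$. In the *base model*, buying at level $\ell$ has mean reward
$$\bar f(\ell)=v_\ell/n,\qquad v_\ell=16^\ell R.$$
Put
$$h=\bar f(L),\qquad\eta=\frac1{10\sqrt T},\qquad\rho=\frac h\eta\ge1,\qquad q=\Big\lceil\frac J{d-1}\Big\rceil.$$

*Step 2: a scale estimate.* We claim that
$$4\sqrt L\,h\,\rho^{q-1}\le1.\tag{7}$$
Write $\alpha=\ln(R/\sqrt T)$. From $h\le4L\,16^LR/T$ we get
$$4\sqrt L\,h\le e^{7L}R/T=e^{7L+\alpha}/\sqrt T,\qquad\rho\le e^{7L+\alpha}.$$
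If $q=1$, then (7) follows from $7L\le\ln(T/R)$.

If $q\ge2$, then $J\ge2$. This forces $\Gamma/4<\kappa/100$, so $m=\max\{1,\lfloor\Gamma/4\rfloor\}\ge\Gamma/8$. Consequently,
$$q\le2(q-1)\le\frac{2J}{d-1}\le\frac{32L}{\Gamma d}.$$
The definition of $\kappa$ gives $L^2\le10^{-4}\,\Gamma d\ln T$ and $L\alpha\le10^{-2}\,\Gamma d\ln T$. Therefore
$$q(7L+\alpha)\le\frac{32(7L^2+L\alpha)}{\Gamma d}\le\frac12\ln T,$$
which proves (7).

*Step 3: the linear models.* Write each group index as $i=(u-1)q+s$, with $u\in[d-1]$ and $s\in[q]$. In $\mathbb R^{d-1}$, define
$$y_i=\sum_{u'<u}e_{u'}+\rho^{s-q}e_u,\qquad b_i=h\rho^{q-s}e_u,\qquad b_{J+1}=0.$$
If $i'$ corresponds to $(u',s')$, then
$$\langle b_i,y_{i'}\rangle=\begin{cases}0,&u'<u,\\ h\rho^{s'-s},&u'=u,\\ h\rho^{q-s},&u'>u.\end{cases}$$
This number lies in $[0,\eta]$ when $i'<i$, and is at least $h$ when $i'\ge i$.

For a level $\ell$ in group $i$, and for $j\in[J]$, set
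$$\phi(\ell,1)=\Big(2\bar f(\ell),\ \frac{y_i}{2\sqrt L}\Big),\qquad\theta_j=\Big(\frac12,\ -2\sqrt L\,b_{j+1}\Big).$$
These vectors lie in the unit ball, by (7) and $\|y_i\|^2\le L$. Let $\mathcal F$ consist of the functions $f_j=\langle\theta_j,\phi\rangle$, and abbreviate $f_j(\ell,1)$ to $f_j(\ell)$. Then $f_J=\bar f$, and
$$\bar f(\ell)-\eta\le f_j(\ell)\le\bar f(\ell)\ \text{ in groups }1,\dots,j,\qquad f_j(\ell)\le0\ \text{ in later groups}.\tag{8}$$
Since $n\eta\le R/20\le v_\ell/320$, the values in groups $1,\dots,j$ are positive. By (7) they are at most $1/4$.

*Step 4: the environments.* For a level $\ell$ in group $j$, environment $\ell$ uses the model $f_j$. Its contexts are obtained from the base sequence by *thinning* each level $\ell'>\ell$ of group $j$: we keep $n/(4m)$ copies and replace the others by context $0$. Environment $L$ is thus the base model on the base sequence.

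Let $\nu(x)$ be the smallest count of $x$ among these $L$ environments. If $m=1$, all environments have the same sequence. Otherwise, the count of each level varies by a factor of at most $4m\le\Gamma$, and the count of context $0$ lies in $[T/2,T]$. In both cases every environment is $\Gamma$-accurate.

*Step 5: the learner buys at every level.* Let $Y_\ell$ be the fraction of the copies of level $\ell$ at which the learner buys. In environment $\ell$, let $W$ be the total mean reward from buying all copies of the thinned levels. Let $V=nf_j(\ell)\ge\frac{319}{320}v_\ell$.

Buying all the thinned levels costs at most $B/4$, so $\mathsf{OPT}\ge W+\frac34V$. By (8), the learner's expected reward is at most
$$\sum_{\ell'<\ell}v_{\ell'}+V\,\mathbb E_\ell Y_\ell+W\le\frac{v_\ell}{15}+V\,\mathbb E_\ell Y_\ell+W.$$
Its regret is at most $R\le v_\ell/16$. Hence
$$\mathbb E_\ell Y_\ell\ge\frac34-\frac{320}{319}\Big(\frac1{15}+\frac1{16}\Big)>0.6.$$

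Environments $\ell$ and $L$ have the same contexts and cost function during the first $\ell n\le T/2$ rounds. In those rounds, their mean rewards lie in $[0,1/4]$ and differ by at most $\eta$. Two laws on $\{-1,1\}$ with such means $\beta,\beta'$ have KL divergence at most $(\beta-\beta')^2/(1-\beta'^2)\le2\eta^2$. By the chain rule, the two transcripts of these rounds have divergence at most $T\eta^2=1/100$. By Pinsker's inequality, their total variation distance is below $0.1$.

The variable $Y_\ell\in[0,1]$ is determined by this transcript, so $\mathbb E_LY_\ell\ge1/2$ for every $\ell$. We conclude that
$$\mathbb E_L\,\mathsf{CCV}_T=B\sum_{\ell=1}^L\mathbb E_LY_\ell\ge\frac{LB}2\ge\frac{\kappa B}{400}.$$
If $\Gamma=1$, then $m=1$, and revealing the common sequence does not affect the argument. $\blacksquare$

**Remark.** Negative rewards are not essential. Replacing each reward $r$ by $(1+r)/2$ adds one feature and halves the regret.

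## 6 Conclusion

The logarithmic overspending of Sarkar and Sinha (2026) can be forced by uncertainty about the model alone, even when the regression error is very small. For linear classes, a forecast does help. Forecast error and dimension then enter the optimal factor only through their product $\Gamma d$. Our characterization concerns one resource and, when costs are unknown, budgets polynomially above $\sqrt T$. We do not determine the optimal factor for several resources or for smaller budgets.

## Appendix A Related Works

**Knapsack constraints.** For i.i.d. contexts and sufficiently large budgets, sublinear regret is possible without overspending (Agrawal and Devanur, 2016; Han et al., 2023; Slivkins et al., 2023). For adversarial inputs with hard stopping, Immorlica et al. (2022) prove a tight logarithmic competitive ratio. Cheung et al. (2018) combine competitive analysis with model learning when arrivals are unknown. In the continuing setting, Sarkar et al. (2025) obtain consumption $O(B\log T)+\tilde O(\sqrt T)$ for adversarial reward and cost functions, with a converse result.

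**Advice and pacing.** Lyu and Cheung (2023) use predictions of total demand when non-stationarity only rescales a fixed outcome distribution. In that model, early observations describe later rounds equally well. Our lower bound exploits the failure of this property under changing contexts. Braverman et al. (2025) and Stradi et al. (2025) obtain sublinear regret against benchmarks with restricted spending patterns. Our benchmark may spend its budget whenever it likes.

**Borrowed techniques.** Ladders of offers and exponential prices are classical in online knapsack problems (Zhou et al., 2008). Their combination with inverse gap weighting, for adversarial contexts, is due to Sarkar and Sinha (2026). The sets $\mathcal F_s$ follow the online-to-confidence-set conversion of Abbasi-Yadkori et al. (2012), and pointwise intervals appear in Foster et al. (2018). To our knowledge, the price certificate, the count of informative epochs in Appendix B, and the low-dimensional embedding of the ladder are new.

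### A.1 Comparison with Related Works

The table takes $K$ fixed and $B=T^\beta$, with $\beta\in(1/2,1)$ and $\zeta\in(0,1/2)$ fixed.

| Setting | Regret | Overspending factor | Source |
|---|---|---|---|
| General classes, no forecast | $O(\sqrt{KTU_T})$ | $O(\log T)$, if $B\ge\sqrt{KTU_T}$ | Sarkar and Sinha (2026) |
| Known sequence, $\ln T$ models | up to $T^{1/2+\zeta}$ | $\Omega(\log T)$ | Corollary 7 |
| Linear, accuracy $\Gamma$, $\Gamma d\le\ln T$ | $\tilde O(\sqrt T)$ | $\Theta(\sqrt{\Gamma d\log T})$ | Theorem 6 |
| Linear, accuracy $\Gamma$, $\Gamma d\le\ln T$ | $T^{1/2+\zeta}$ | $\Theta(\Gamma d)$ | Theorem 6 |

## Appendix B General Classes: Proof of Theorem 6(b)

We work on the event $\mathcal E$ until we take expectations. Let $I_i$ be the set of rounds in epoch $i$.

### B.1 Bounding the Regret

Let $k$ be the last epoch. Prices at least double, so $\sum_{i=1}^k\lambda_i\le2\lambda_k$. Sum (6) over the epochs with $(f,g)=(f^\star,g^\star)$. Since $g^\star\ge0$, every policy $\mu$ satisfies
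$$\langle\mu-p,f^\star\rangle\le\lambda_k\big(\langle\mu,g^\star\rangle+B\big)-\sum_{i=1}^k\lambda_i\langle p,g^\star\rangle_{I_i}.\tag{9}$$
There are three cases.

1. *The price $\lambda_k$ was a certified candidate.* Put $H(\lambda)=\sum_xN(x)\max_a(f^\star-\lambda g^\star)(x,a)$. By (1), the true pair is always plausible. Together with (2) and $N\ge\nu$, the certificate gives
$$H(\lambda_k)-H(2\lambda_k)\ge3\lambda_kB.$$
Take $\mu$ greedy for $f^\star-\lambda_kg^\star$ in (9). Then
$$\langle p,f^\star\rangle\ge H(\lambda_k)-\lambda_kB\ge H(2\lambda_k)+2\lambda_kB\ge\mathsf{OPT},$$
where the last step uses $\langle\pi^\star,g^\star\rangle\le B$.

2. *No candidate was certified, and $k\ge2$.* Then $\lambda_k=2\lambda_{k-1}$, and epoch $k-1$ is complete. By (5) and (9) with $\mu=\pi^\star$,
$$\mathsf{OPT}-\langle p,f^\star\rangle\le2\lambda_kB-6\lambda_{k-1}B<0.$$

3. *No candidate was certified, and $k=1$.* Then (9) gives $\mathsf{OPT}-\langle p,f^\star\rangle\le2\lambda_1B=R/2$.

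Outside $\mathcal E$, the difference $\mathsf{OPT}-\langle p,f^\star\rangle$ is at most $2T$. Since $\mathbb E\sum_tr_t=\mathbb E\langle p,f^\star\rangle$, we obtain $\mathbb E\,\mathsf{Regret}_T\le R/2+4\le R$.

### B.2 Bounding the Consumption

Each epoch consumes at most $13B+1\le14B$. The complement of $\mathcal E$ contributes at most $2$ to the expected consumption. It therefore suffices to count the epochs on $\mathcal E$.

For a complete epoch $k$, apply (6) to the true pair and $\pi^\star$. With (5), this gives $-2T+5\lambda_kB\le\lambda_kB/2$. Hence
$$\frac{2^kR}{8B}\le\lambda_k\le\frac T{2B}.\tag{10}$$
Only the last epoch can be incomplete, so there are at most $\log_2(8T/R)$ epochs.

Now let $\Gamma<\infty$ and $M=3+\lceil3\Gamma\rceil\in[3\Gamma,7\Gamma]$. For $j\ge0$, *block $j$* consists of epochs $jM+1,\dots,(j+1)M$, provided all of them are complete. We show that every block exposes a large error in a model that was plausible when the block began.

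**Lemma 8.** Suppose a block starts with epoch $k$, after $s$ rounds, and occupies the rounds $S$. Then
$$\|w_s^{\mathcal F}\|_S^2>\frac{4^kR^2}{8KT}\qquad\text{or}\qquad\|w_s^{\mathcal G}\|_S^2>\frac{B^2}{8KT}.$$

*Proof.* By (10), the price $2\lambda_k$ was a candidate at time $s$. It exceeds the chosen price, so it was not certified. Thus some pair $(f,g)$, plausible at time $s$, has
$$\sum_x\nu(x)\,\mathrm{dem}_{f,g}(x,2\lambda_k)<3B.$$
Let $\mu$ be greedy for $f-4\lambda_kg$. By (2) and $N\le\Gamma\nu$, we have $\langle\mu,g\rangle<3\Gamma B$. Among the last $\lceil3\Gamma\rceil$ epochs of the block, there is therefore an epoch $I$ with $\langle\mu,g\rangle_I\le B$. Its price satisfies $\lambda\ge8\lambda_k\ge2^kR/B$.

Suppose both conclusions fail. Plausibility gives $|f-f^\star|\le w_s^{\mathcal F}$ and $|g-g^\star|\le w_s^{\mathcal G}$ pointwise, so
$$\|f-f^\star\|_I^2\le\frac{(\lambda B)^2}{8KT},\qquad\|g-g^\star\|_I^2\le\frac{B^2}{8KT}.$$
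The right side of (6) is then at most $\frac32\lambda B$.

On the other hand, (5) and Cauchy–Schwarz give $\langle p,g\rangle_I\ge6B-\sqrt T\,\|g-g^\star\|_I\ge5B$. Since $\mu$ is greedy, the left side of (6) is
$$\langle\mu-p,f-4\lambda_kg\rangle_I+(\lambda-4\lambda_k)\langle p-\mu,g\rangle_I\ \ge\ 0+\frac\lambda2\cdot4B=2\lambda B.$$
This is a contradiction. $\blacksquare$

The next lemma charges these errors to the eluder coefficients.

**Lemma 9.** For every interval $S=\{s+1,\dots,s'\}$,
$$\|w_s^{\mathcal F}\|_S^2\le10U\exp\Big(\sum_{t\in S}\sigma_{t-1}^{\mathcal F}(z_t)\Big),$$
and the same holds for $\mathcal G$.

*Proof.* We drop the superscripts. By (1), every $f\in\mathcal F_s$ has $\sum_{t\le s}(f-f^\star)^2(z_t)\le4U$. Hence $w_s^2\le(4+4U)\sigma_s\le5U\sigma_s$. Put $A_t=\sum_{s<\tau\le t}\sigma_s(z_\tau)$. By (4),
$$\|w_s\|_S^2\le10U(1+A_{s'}).$$
For every $f\in\mathcal F$ and $t\in S$, the definition of $\sigma_s$ gives
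$$4+\sum_{\tau<t}(f-f^\star)^2(z_\tau)\le(1+A_{t-1})\Big(4+\sum_{\tau\le s}(f-f^\star)^2(z_\tau)\Big).$$
Therefore
$$\sigma_{t-1}(z_t)\ge\frac{\sigma_s(z_t)}{1+A_{t-1}}\ge\ln\frac{1+A_t}{1+A_{t-1}}.$$
Summing over $t\in S$ completes the proof. $\blacksquare$

Apply both lemmas to block $j$, for which $k=jM+1$. Since $R,B\ge80R_0$, at least one of the following holds:
$$\sum_{t\in S}\sigma^{\mathcal F}_{t-1}(z_t)\ge\ln\frac{4^kR^2}{80R_0^2}\ge jM+\ln\frac R{R_0},$$
$$\sum_{t\in S}\sigma^{\mathcal G}_{t-1}(z_t)\ge\ln\frac{B^2}{80R_0^2}\ge\ln\frac B{R_0}.$$
Let $J_{\mathcal F}$ and $J_{\mathcal G}$ count the blocks of the two kinds. Blocks are disjoint and have distinct indices $j\ge0$, so
$$E_{\mathcal F}\ge J_{\mathcal F}\ln\frac R{R_0}+\frac M2J_{\mathcal F}(J_{\mathcal F}-1),\qquad E_{\mathcal G}\ge J_{\mathcal G}\ln\frac B{R_0}.$$
As $M\ge3\Gamma$, the first inequality implies
$$J_{\mathcal F}\le1+\min\Big\{\sqrt{\frac{E_{\mathcal F}}\Gamma},\ \frac{E_{\mathcal F}}{\ln(R/R_0)}\Big\}.$$
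At most $M$ epochs lie outside the blocks. The number of epochs is therefore at most $M(J_{\mathcal F}+J_{\mathcal G}+1)\le\Lambda$. $\blacksquare$

## Appendix C Linear Classes: Proof of Theorem 6(c)

By Lemma 11, we may take $U=16d\ln T$, and $E_{\mathcal F},E_{\mathcal G}\le2d\ln T$. Since $KU\ge64$, we have $R_1=10KU\sqrt T\ge80R_0$, so part (b) applies.

Part (b) and the trivial bound $\mathsf{CCV}_T\le T$ give an overspending factor of $O(\min\{T/B,\ln(T/R)\})$. Write $D=\Gamma d\ln T$ and $\alpha=\ln(R/\sqrt T)\le\ln T$. If $\Gamma d>\ln T$, then both $\sqrt D$ and $D/\alpha$ exceed $\ln T$, and we are done.

Otherwise, $\Gamma d\le\min\{\sqrt D,D/\alpha\}$. The inequality $R\ge KU\sqrt T$ gives $\ln(R/R_0)\ge\alpha/2$. The assumption on $B$ gives $\ln(B/R_0)\ge\epsilon\ln T$. Thus
$$\Lambda\le14\Gamma+7\min\Big\{\sqrt{2D},\frac{4D}\alpha\Big\}+\frac{14\Gamma d}\epsilon=O\Big(\frac1\epsilon\min\Big\{\sqrt D,\frac D\alpha\Big\}\Big),$$
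as required. If $g^\star$ is known, take $\mathcal G=\{g^\star\}$. Then $E_{\mathcal G}=0$, and the term containing $\epsilon$ disappears. $\blacksquare$

## Appendix D Auxiliary Lemmas

The facts in this appendix are standard. We include proofs to fix the constants.

**Proof of Lemma 4.** By linearity, we may take $\mu$ to be the point mass at an action $b$. The quantity $\hat v(a)+1/(\gamma p(a))$ does not depend on $a$, so
$$\sum_a(\mu(a)-p(a))\,\hat v(a)=\frac K\gamma-\frac1{\gamma p(b)}.$$
Also, $\sum_a(\mu(a)-p(a))^2/p(a)\le1/p(b)$. Cauchy–Schwarz and the AM–GM inequality give
$$\sum_a(\mu(a)-p(a))(v(a)-\hat v(a))\le\frac1{\gamma p(b)}+\frac\gamma4\sum_ap(a)(v(a)-\hat v(a))^2.$$
Adding the two displays proves the claim. $\blacksquare$

**Lemma 10.** Let $(Y_t)$ be adapted, with conditional means $m_t$, and let sums run over a fixed interval. Each of the following holds with probability at least $1-\delta$:

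- If $Y_t\in[0,4]$, then $\sum m_t\le2\sum Y_t+8\ln(1/\delta)$.
- If $Y_t\in[0,1]$, then $\sum Y_t\le2\sum m_t+\ln(1/\delta)$.

*Proof.* We have $e^{-y/4}\le1-y/8$ on $[0,4]$ and $e^y\le1+2y$ on $[0,1]$. In the respective cases, $\exp\sum(m_t/8-Y_t/4)$ and $\exp\sum(Y_t-2m_t)$ therefore have mean at most one. Apply Markov's inequality. $\blacksquare$

**Lemma 11.** For $d$-dimensional linear classes with $d\ge2$, there is an oracle satisfying Assumption 2 with $U=16d\ln T$. Moreover, $E_{\mathcal F},E_{\mathcal G}\le2d\ln T$.

*Proof.* For features in the unit ball and labels in $[-1,1]$, the Vovk–Azoury–Warmuth forecaster has square-loss regret at most $Q=1+d\ln(1+T/d)$ against every parameter in the unit ball (Cesa-Bianchi and Lugosi, 2006, Section 11.8). Clipping predictions to the range of the labels preserves this bound.

Put $u_t=(\hat f_t-f^\star)(z_t)$ and $\xi_t=r_t-f^\star(z_t)$. The regret bound reads $\sum u_t^2\le Q+2\sum u_t\xi_t$. By Hoeffding's lemma, $\exp\sum(u_t\xi_t/2-u_t^2/8)$ has mean at most one. With probability at least $1-1/(2T)$, it follows that $\sum u_t\xi_t\le\frac14\sum u_t^2+2\ln(2T)$, and hence
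$$\sum u_t^2\le2Q+8\ln(2T)\le16d\ln T.$$
The same argument applies to the costs.

For the second claim, let $V_t=I_d+\sum_{\tau\le t}\phi(z_\tau)\phi(z_\tau)^\top$. Since $\|\theta-\theta^\star\|^2\le4$, Cauchy–Schwarz gives
$$\sigma_{t-1}(z_t)\le\phi(z_t)^\top V_{t-1}^{-1}\phi(z_t)=\frac{\det V_t}{\det V_{t-1}}-1\le1.$$
Using $y\le2\ln(1+y)$ on $[0,1]$, we conclude that
$$\sum_t\sigma_{t-1}(z_t)\le2\ln\det V_T\le2d\ln(1+T/d)\le2d\ln T.\qquad\blacksquare$$
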